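\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mc}{M_{\mathrm{cut}}}
\newcommand{\Ml}{M_{\mathrm{lin}}}

\title{How Tight Is the Cut-Set Bound for Graphical Distributed Storage?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graphical distributed storage problem (GDSP), the vertices of a hyper-graph are servers, and each hyper-edge must recover one of $N$ files from its servers. With one file, the minimum total memory equals the cut-set bound. We ask how far apart the two can be with $N$ files. For graphs and unrestricted codes, we prove that their worst-case ratio is $\Theta(\sqrt N)$. For linear codes whose field characteristic is large relative to the graph and the file length, we prove a spectral lower bound, which gives a gap of the same order on large random regular bipartite graphs. For hyper-edges of size at most $k$, linear codes come within a factor $O_k(N^{1-1/k})$ of the cut-set bound. For odd $k\ge3$, there are instances on which all linear codes, over all finite fields, lose a factor $\Omega_k(N^{1-8/(k+7)})$ to a nonlinear code.
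\end{abstract}

\section{Introduction}

Cut-set arguments are the standard way to bound the memory of a distributed storage system. This paper measures their accuracy in the Graphical Distributed Storage Problem (GDSP) of Sahraei and Gastpar \cite{sg}. There, $K$ servers form the vertices of a hyper-graph and store functions of $N$ independent files. Each hyper-edge is a user, and its color names the file that the user must recover. The objective is the minimum total memory $M^*$.

Any set of servers needs at least one unit of memory for each distinct file that is decoded inside it. These constraints form a linear program, whose value we call $\Mc$. With one file, $M^*=\Mc$ \cite[Proposition 3]{sg}. With several files, \cite{sg} treats certain ``smoothly colored'' graphs, on which the problem splits into smaller ones. We make no assumption on the coloring and ask: \emph{how large can $M^*/\Mc$ be?}

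The question matters to a designer who wants to provision servers by counting demands. It is also less straightforward than for a general network. In the GDSP no link has a prescribed capacity and no user has prescribed side information. A large gap therefore needs an obstruction that persists when every server is given many times its nominal memory and may fill it with anything.

In Section \ref{sec:graphs} we settle the order of the gap for graphs:
\begin{equation}\label{eq:main}
\frac{\lfloor\sqrt N\rfloor-1}{2}\;\le\;\sup_G\frac{M^*(G)}{\Mc(G)}\;\le\;4\sqrt N+2 .
\end{equation}
The lower bound holds for all codes, on an explicit graph with $N^{O(\sqrt N)}$ vertices. We then consider linear codes whose characteristic is large relative to the graph and the file length. For these, $\Omega(\sqrt N)$ files per server are needed on every regular graph that has evenly distributed colors and normalized second eigenvalue $O(1/\sqrt N)$. This holds even on graphs where a binary code needs only two files per server.

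Section \ref{sec:hyper} concerns hyper-edges of size at most $k$. The worst-case gap between linear codes and the cut-set bound then has exponent $1-\Theta(1/k)$ in $N$, with no restriction on the finite field or the file length. The same is true of the gap between linear and nonlinear codes.

\subsection{Connections with earlier work}

Li and Sun \cite{ls} study the same model with equal memories. They characterize the graphs with the two highest capacities and give conditions for the third. Their results concern servers that store less than one file, whereas ours concern growth in $N$.

Coded caching is a GDSP on a complete bipartite graph, as noted in \cite{sg}. On that graph the cut-set bound on the delivery rate is tight within a constant factor \cite{mn}. By \eqref{eq:main}, no such guarantee holds for the total memory of general graphs. Our upper bound uses the caching idea of Maddah-Ali and Niesen \cite{mn}, in the form given by Yan et al.\ \cite{yan}, to round the linear program. Our converse adapts the entropy chain of Yu, Maddah-Ali and Avestimehr \cite{yma}. The new observation is that this chain only needs a tree-like pattern of demands, on which all cuts are weak.

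The spectral bound uses a change of inner product known from geometric invariant theory \cite{totaro} and from Forster's theorem \cite{forster}. Such changes have been applied to locally correctable codes and subspace arrangements in \cite{dsw,dgos}.

Separating linear from nonlinear codes by joining instances that prefer different characteristics is due to Dougherty, Freiling and Zeger \cite{dfz}. For index coding with $N$ messages, Lubetzky and Stav \cite{lust} obtain a factor $N^{1-\epsilon}$ against scalar linear codes. Blasiak, Kleinberg and Lubetzky \cite{bkl} obtain a factor $N^{\epsilon}$ against vector linear codes, for some $\epsilon>0$. Those instances rely on prescribed side information. Our hyper-graph comes instead from additive private information retrieval \cite{cgks}. We analyze it with Razborov's rank method \cite{raz}, following the lifting technique of Pitassi and Robere \cite{pr} and using the modular Tseitin systems of \cite{bgip}. Rank methods were applied to vector linear secret sharing in \cite{bbpt}. The GDSP has no secrecy requirement, so we must first derive an approximate one from the memory budget.

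\section{Graphs with Many Files}
\label{sec:graphs}

We begin with the model, which we state for hyper-graphs. Write $[n]=\{1,\dots,n\}$ and assume $N\ge2$. The files $A_1,\dots,A_N$ are independent and uniform over $\F_q^F$, and entropies are in base $q$. The hyper-graph $G=(\mathcal V,E)$ has $K\ge2$ vertices and at least one hyper-edge. Each $e\in E$ has one color $c(e)\in[N]$. Vertex $v$ stores a function $h_v$ of the files, subject to
\[
H(h_v)\le M_vF,\qquad H\big(A_{c(e)}\mid (h_v)_{v\in e}\big)=0\quad(e\in E).
\]
The infimum of $\sum_vM_v$ as $F\to\infty$ is $M^*(G)$.

In a \emph{linear code} over a field $\F$, the files lie in $\F^F$, each $h_v$ is a linear map into $\F^{M_vF}$, and decoding is linear. Let $\Ml(G)$ be the infimum of $\sum_vM_v$ over all linear codes, all finite fields and all $F$. A long file can be rewritten over any other finite alphabet with vanishing overhead. Thus a code over any finite field bounds $M^*$ from above, and $M^*\le\Ml$.

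\begin{definition}[Cut-Set Bound]
For $S\subseteq\mathcal V$, let $\nu(S)$ be the number of distinct colors on hyper-edges contained in $S$. Then $\Mc(G)$ is the minimum of $\sum_vw_v$ over $w\ge0$ such that
\begin{equation}\label{eq:cut}
\sum_{v\in S}w_v\ge\nu(S)\qquad\text{for all }S\subseteq\mathcal V .
\end{equation}
\end{definition}

The servers in $S$ determine $\nu(S)$ independent files, so $\Mc\le M^*$.

Algorithm \ref{alg} turns a solution of \eqref{eq:cut} into a code. For $\tau\in\mathbb Z_s^{\mathcal V}$, let $\sigma(\tau)=\sum_v\tau_v$, and let $\Omega=\{\omega:\sigma(\omega)=0\}$. Let $\tau[u]\in\Omega$ be the result of subtracting $\sigma(\tau)$ from coordinate $u$ of $\tau$.

\begin{algorithm}
\caption{Rounding Algorithm}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A colored graph and a solution $w$ of \eqref{eq:cut}.
\Statex \textbf{Output:} A linear code over any given field.
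\State Call $v$ \emph{heavy} if $w_v\ge1/2$ and \emph{light} otherwise. Light vertices store nothing.
\State Each heavy $v$ stores every file whose color appears on an edge from $v$ to a light vertex.
\State Put $s=\lceil\sqrt N\rceil$ and split each $A_c$ into equal blocks $A_c(\omega)$, $\omega\in\Omega$. Each heavy $v$ stores all blocks with $\omega_v=0$.
\State For every $\tau\notin\Omega$, each heavy $v$ stores
\[X_v(\tau)=\sum_{u:\,\{u,v\}\in E,\ \tau_u=0}A_{c(\{u,v\})}(\tau[u]).\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Every colored graph satisfies
\[M^*\le\Ml\le(4\sqrt N+2)\,\Mc .\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:cut}, every edge has a heavy endpoint. An edge with a light endpoint is served by Step 2.

Suppose both ends of $\{u,v\}$ are heavy, and consider block $\omega$ of the requested file. If $\omega_u=0$, then $u$ stores it. Otherwise, obtain $\tau$ from $\omega$ by setting coordinate $u$ to zero. Then $\tau\notin\Omega$ and $\tau[u]=\omega$, so the desired block is a term of $X_v(\tau)$. Every other term has an index $\tau[u']$ with $u'\ne u$. Coordinate $u$ of that index is zero, so $u$ stores the term and it can be subtracted.

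Suppose a heavy $v$ stores $d$ files in Step 2. Apply \eqref{eq:cut} to $v$ and one light neighbor for each of these files. This gives $d\le w_v+d/2$, so $d\le2w_v$. Steps 3 and 4 cost $N/s$ and $s-1$, and their sum is at most $2\sqrt N\le4\sqrt N\,w_v$.
\end{IEEEproof}

The next theorem shows that no code, linear or not, can improve the order of this guarantee. It completes the proof of \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Let $d=\lfloor\sqrt N\rfloor$. There is a colored bipartite graph on $K=2dN^d$ vertices with $\Mc\le K$ and $M^*\ge(d-1)K/2$.
\end{theorem}

\begin{IEEEproof}
For each word $x\in[N]^d$ and each $i\in[d]$, create two vertices $a_{x,i}$ and $b_{x,i}$. Label $a_{x,i}$ by $x$, and label $b_{x,i}$ by the prefix $x_{<i}=(x_1,\dots,x_{i-1})$. Join every $a$-vertex labeled $x$ to every $b$-vertex labeled $x_{<i}$ by an edge of color $x_i$.

We first check that $w\equiv1$ satisfies \eqref{eq:cut}. Let $S$ contain an edge, and let $\mathcal A$ and $\mathcal B$ be the sets of labels of its $a$-vertices and $b$-vertices. The prefixes of the words in $\mathcal A$ form a rooted tree with $|\mathcal A|$ leaves. Let $\delta(\pi)$ be the number of children of $\pi$, or zero if $\pi$ is not in the tree. The sum of $\delta-1$ over the internal nodes is $|\mathcal A|-1$. Hence
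\[
\nu(S)\le\sum_{\pi\in\mathcal B}\delta(\pi)\le|\mathcal B|+|\mathcal A|-1<|S| .
\]

Now take any code. For each label, select a vertex of least entropy with that label. Denote its content by $X_x$ for a word $x$, and by $Y_\pi$ for a prefix $\pi$. With $x$ uniform in $[N]^d$, define
\[
\alpha F=\Ex_xH(X_x),\qquad \beta F=\frac1d\sum_{i=1}^d\Ex_xH(Y_{x_{<i}}).
\]
The total memory is at least $(\alpha+\beta)K/2$. For fixed $x$, put
\[
Z_i=(Y_{x_{<1}},\dots,Y_{x_{<i}},A_{x_1},\dots,A_{x_{i-1}}).
\]
The pair $(X_x,Z_i)$ determines $A_{x_i}$, so
\begin{align*}
H(X_x|Z_i)-H(X_x|Z_i,A_{x_i})&=H(A_{x_i}|Z_i)\\
&=F-I(A_{x_i};Z_i).
\end{align*}
Since $Z_{i+1}$ includes $(Z_i,A_{x_i})$, summing over $i$ gives
\begin{equation}\label{eq:chain}
H(X_x)\ge dF-\sum_{i=1}^dI(A_{x_i};Z_i).
\end{equation}
The definition of $Z_i$ involves only $x_{<i}$. Independence of the files gives $\sum_{c\in[N]}I(A_c;Z_i)\le H(Z_i)$. Averaging first over $x_i$, we obtain
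\[
\Ex_xI(A_{x_i};Z_i)\le\frac{\Ex_xH(Z_i)}N\le\frac{d(\beta+1)F}{N}.
\]
Thus \eqref{eq:chain} yields $\alpha\ge d-d^2(\beta+1)/N\ge d-1-\beta$.
\end{IEEEproof}

One might suspect that only contrived graphs behave in this way. For linear codes over large prime fields, expansion alone has the same effect.

\begin{definition}[Evenly Colored Graphs]
A $\Delta$-regular graph is evenly colored if each vertex meets exactly $\Delta/N$ edges of each color. It is a $\lambda$-expander, for $\lambda>0$, if the second largest eigenvalue of its adjacency matrix is at most $\lambda\Delta$.
\end{definition}

\begin{theorem}\label{thm:spectral}
Let $G$ be an evenly colored $\lambda$-expander. For each file length $F$ there is a number $q_0(G,F)$ with the following property. Every linear code of file length $F$, over a field of characteristic zero or greater than $q_0(G,F)$, has
\[
\sum_vM_v\ge\frac K{10}\min\{\sqrt N,\,1/\lambda\}.
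\]
\end{theorem}

We use the following form of a known balancing principle \cite{totaro,forster}, and include its proof.

\begin{lemma}\label{lem:balance}
Let $U_1,\dots,U_r$ be subspaces of a finite-dimensional complex space $X\ne0$. Suppose that $\sum_i\alpha_i\dim U_i\le\rho\dim X$, with all $\alpha_i>0$. Then some nonzero quotient $X'$ of $X$ has a Hermitian inner product for which
\[\sum_i\alpha_iP_i=\rho'\,\Id,\qquad \rho'\le\rho,\]
where $P_i$ is the orthogonal projection onto the image of $U_i$.
\end{lemma}

\begin{IEEEproof}
Define the slope of a nonzero quotient as the $\alpha$-weighted sum of the dimensions of the images of the $U_i$, divided by the dimension of the quotient. Let $X'\cong\mathbb C^n$ have least dimension among the quotients of slope at most $\rho$, and let $\rho'$ be its slope. Let the columns of $B_i$ be a basis of the image of $U_i$. On positive definite matrices $Q$ with $\det Q=1$, consider
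\[\Phi(Q)=\sum_i\alpha_i\log\det(B_i^*QB_i).\]

We claim that $\Phi$ attains its minimum. Take a sequence of matrices $Q$ that leaves every compact set. Write their eigenvalues as $e^{t_1}\ge\dots\ge e^{t_n}$, so that $\sum_at_a=0$ and $t_1-t_n\to\infty$. Along a subsequence, orthonormal eigenbases converge to a basis $f_1,\dots,f_n$. For $1\le a<n$, the quotient $X_a=X'/\langle f_{a+1},\dots,f_n\rangle$ has slope $\rho_a>\rho'$.

Write $B_i$ in the limit basis and select independent rows greedily from the top. The selected set $J_i$ has a nonzero minor, and $|J_i\cap[a]|$ is the dimension of the image of $U_i$ in $X_a$. The Cauchy--Binet formula and summation by parts give
\begin{align*}
\Phi(Q)&\ge\sum_i\alpha_i\sum_{a\in J_i}t_a-O(1)\\
&=\sum_{a<n}a(\rho_a-\rho')(t_a-t_{a+1})-O(1)\to\infty .
\end{align*}
This proves the claim.

Choose coordinates in which a minimizer is $\Id$. Differentiating $\Phi(e^{tH})$ at $t=0$ gives $\sum_i\alpha_i\tr(P_iH)=0$ for every traceless Hermitian $H$. Thus $\sum_i\alpha_iP_i$ is a scalar matrix, and its trace is $\rho'n$.
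\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:spectral}]
First take a code over $\mathbb C$, and let $\mu=\frac1K\sum_vM_v>0$. In the $NF$-dimensional space of linear forms in the files, let $W_c$ be spanned by the symbols of $A_c$, and let $L_v$ be spanned by those of $h_v$. An edge $\{u,v\}$ of color $c$ requires $W_c\subseteq L_u+L_v$. This inclusion persists in any quotient.

Apply Lemma \ref{lem:balance} with weight $1/(K\mu)$ on each $L_v$, weight $1/N$ on each $W_c$, and $\rho=2/N$. We work in the resulting quotient, of dimension $n$. Let $P_v$ and $Q_c$ project onto $L_v$ and $W_c$, and let $\bar P$ and $\bar Q$ be their averages. Then $\bar P/\mu+\bar Q\preceq(2/N)\Id$. The $W_c$ span the quotient, so $\tr\bar Q\ge n/N$. Consequently
\begin{equation}\label{eq:bal}
\bar P\preceq\frac{2\mu}N\Id,\qquad\bar Q\preceq\frac2N\Id,\qquad\tr\bar P\le\frac{\mu n}N .
\end{equation}

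Fix an edge $\{u,v\}$ of color $c$. Let $T=P_u+P_v$, and let $\Pi$ project onto $L_u+L_v$. Since $\Pi T=T\Pi=T$, we have $\Pi\preceq\Pi+T^2=2T+(\Pi-T)^2$. Moreover,
\[
\tr\big((\Pi-T)^2\big)=\tr\Pi-\tr T+2\tr(P_uP_v)\le2\tr(P_uP_v).
\]
Using $Q_c\Pi=Q_c$ and $0\preceq Q_c\preceq\Id$, we get
\begin{equation}\label{eq:edge}
\tr Q_c\le2\tr\big(Q_c(P_u+P_v)\big)+2\tr(P_uP_v).
\end{equation}

Average \eqref{eq:edge} over a uniformly random oriented edge. The color is uniform and independent of either endpoint taken alone, so the first term on the right averages to $4\tr(\bar Q\bar P)$. For the second term, regard Hermitian matrices as a Euclidean space under the trace inner product. Applying the eigenvalue bound to each coordinate of $v\mapsto P_v-\bar P$ gives
\begin{align*}
\Ex\tr(P_uP_v)&\le\tr(\bar P^2)+\lambda\,\Ex\tr\big((P_v-\bar P)^2\big)\\
&\le\tr(\bar P^2)+\lambda\tr\bar P .
\end{align*}
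Together with \eqref{eq:bal} and $\tr\bar Q\ge n/N$, this yields
\[
1\le\frac{8\mu}N+\frac{4\mu^2}N+2\lambda\mu .
\]
If $\mu<\frac1{10}\min\{\sqrt N,1/\lambda\}$, the right side is less than $0.8/\sqrt2+0.04+0.2<1$, a contradiction.

Finally, fix $F$ and memories $(M_v)$ that violate the bound. There are finitely many choices of these memories. For each, the encoding and decoding matrices must solve a system of polynomial equations with integer coefficients. The system has no complex solution. By the Nullstellensatz, the ideal that it generates over $\mathbb Z$ contains a positive integer. Take $q_0$ to be the largest of these integers.
\end{IEEEproof}

We give three applications. In each, ``large characteristic'' has the meaning of Theorem \ref{thm:spectral}.

\emph{Random graphs.} Fix $N\ge3$ and take $N$ independent uniform perfect matchings between two sets of $K/2$ vertices, one matching per color. Condition on their being disjoint, an event whose probability stays bounded away from zero as $K\to\infty$. The second singular value of a sum of $N$ independent uniform permutation matrices tends to $2\sqrt{N-1}$ in probability \cite{bc}. So, with probability tending to one, the graph is a $(2/\sqrt N)$-expander. The expected number of sets of at most $N$ vertices that span more edges than vertices is $O(1/K)$. When there are none, $w\equiv1$ satisfies \eqref{eq:cut}. Hence almost all of these graphs have $\Mc\le K$, while linear codes in large characteristic need memory $K\sqrt N/20$. Among such codes, Algorithm \ref{alg} is then optimal up to a constant factor.

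\emph{Small graphs.} Let $N-1$ be a prime power. Take the incidence graph of a projective plane of order $N-1$, and color it by splitting it into $N$ perfect matchings. It has $K<2N^2$ vertices and second eigenvalue $\sqrt{N-1}$. It has no $4$-cycle, so $\nu(S)\le\min\{N,|S|^{3/2}\}\le N^{1/3}|S|$. Linear codes in large characteristic therefore exceed $\Mc$ by a factor of at least $N^{1/6}/10$, which is polynomial in $K$.

\emph{The characteristic matters.} Let $\theta\ge\sqrt N$ be a power of two. Let $Z\subset\F_\theta^N$ be the subspace of vectors with coordinate sum zero, and let $e_1,\dots,e_N$ be the unit vectors. Take a left and a right copy of $\F_\theta^N\times Z$. For all $c\in[N]$, $t\in\F_\theta$ and $z\in Z$, join the left vertex $(x,y)$ to the right vertex
\[
(x',y')=(x,y)+\big(e_c-t(z+e_1),\,z\big)
\]
by an edge of color $c$. The coordinates of $x'-x$ sum to $1-t$. Thus an edge determines $(c,t,z)$, and the graph is simple and evenly colored.

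Write $\langle x,A\rangle=\sum_cx_cA_c$. Let a left vertex store $\langle x,A\rangle$ and $\langle y,A\rangle$, and let a right vertex store $\langle x',A\rangle$ and $\langle y'+e_1,A\rangle$. Every edge can decode, because $x'-x+t(y'+e_1-y)=e_c$. This code is also linear over $\F_2$, and it shows that $M^*\le2K$.

The normalized eigenvalues of the graph are
\[
\pm\big|\Ex_{c,t,z}\,\psi\big(\xi_c-t\xi_1+\langle\eta-t\xi,z\rangle\big)\big| .
\]
Here $\psi$ is a fixed nontrivial additive character, $\xi\in\F_\theta^N$, and $\eta\in\F_\theta^N$ is taken modulo constant vectors. The average over $z$ vanishes unless $\eta-t\xi$ is constant. If $\xi$ is not constant, this happens for at most one $t$. If $\xi$ is constant, it forces $\eta$ to be constant, and then the average over $t$ vanishes unless $\xi=0$. The graph is therefore a $(1/\theta)$-expander.

So linear codes in large characteristic need $\sqrt N/20$ times the memory of a binary code. By Theorem \ref{thm:upper}, a loss of larger order is impossible. The example also shows that the hypothesis on the characteristic in Theorem \ref{thm:spectral} cannot be dropped.

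\section{Hyper-graphs with Many Files}
\label{sec:hyper}

The rounding argument extends to larger hyper-edges, with a weaker guarantee.

\begin{theorem}\label{thm:hupper}
If every hyper-edge has at most $k$ vertices, where $k\ge2$, then $\Ml\le2k^2N^{1-1/k}\Mc$.
\end{theorem}

\begin{IEEEproof}
Let $w$ be optimal in \eqref{eq:cut}, and now call $v$ heavy if $w_v\ge1/(2k)$. Put $s=\lceil N^{1/k}\rceil$ and index the blocks of each file by $(\omega^1,\dots,\omega^{k-1})\in\Omega^{k-1}$. Each heavy $v$ stores the blocks that have $\omega^j_v=0$ for some $j$. This costs at most $(k-1)N/s$.

Given a partial function $\gamma:\mathcal V^{k-1}\to[N]$, define a message of size $(s-1)^{k-1}$ files by
\[
X_\gamma(\tau^1,\dots,\tau^{k-1})=\sum_uA_{\gamma(u)}\big(\tau^1[u_1],\dots,\tau^{k-1}[u_{k-1}]\big).
\]
Here each $\tau^j\notin\Omega$, and $u$ runs over the tuples in the domain of $\gamma$ with $\tau^j_{u_j}=0$ for all $j$. A tuple $u$ of heavy vertices in the domain can recover $A_{\gamma(u)}$ from its stored blocks and this message. Indeed, for a missing block, obtain $\tau^j$ by setting coordinate $u_j$ of $\omega^j$ to zero. The term of $u$ is the missing block. Any other tuple differs from $u$ in some position $j$, and its term is stored at $u_j$.

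The light vertices of a hyper-edge have total weight at most $1/2$, so its heavy part is nonempty. Let $C(B)$ be the set of colors of the hyper-edges with heavy part $B$. Applying \eqref{eq:cut} to the union of one such hyper-edge per color gives $|C(B)|\le\sum_{v\in B}w_v+|C(B)|/2$. Assign $B$ to a vertex $z\in B$ of largest weight. Then $|C(B)|\le2kw_z$.

Represent $B$ by a tuple that lists $B\setminus\{z\}$, padded with $z$. Different sets assigned to $z$ give different tuples. Hence $\lfloor2kw_z\rfloor$ messages $X_\gamma$ stored at $z$ serve all their demands. The memory of $z$ is at most $(k-1+2kw_z)N^{1-1/k}\le2k^2w_zN^{1-1/k}$.
\end{IEEEproof}

For linear codes, the exponent does tend to one at this rate.

\begin{theorem}\label{thm:hlower}
For every odd $k\ge3$ and every $N\ge2$, there is a colored $k$-uniform hyper-graph with $\Mc\le M^*\le K$ and
\[\Ml\ge4^{-k^2}N^{1-8/(k+7)}K .\]
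\end{theorem}

Taking $k$ of order $(\log N)^{1/3}$ gives $\Ml/M^*\ge N^{1-o(1)}$. This ratio never exceeds $N$, because the files can be stored separately with an optimal single-file code for each, and such codes can be taken to be linear.

We need some notation. Write $k=2m+1$ and let $p\in\{2,3\}$. For each pair $j<j'$ in $[k]$, draw a \emph{bundle} of $p-1$ arcs from $j$ to $j'$. Let $\mathcal I$ be the set of all arcs and $\mathcal I_j$ the set of arcs at $j$. Then $n=|\mathcal I|\le k(k-1)$ and $|\mathcal I_j|\le4m$. Let $\epsilon_{j,i}$ be $1$ if arc $i$ leaves $j$, $-1$ if it enters $j$, and $0$ otherwise. For $z\in\{0,1\}^{\mathcal I}$, put
\[
t_j(z)=\mathbf 1[j=1]+\sum_i\epsilon_{j,i}z_i\pmod p .
\]
Every integer-valued function of $z$ is a unique integer combination of the monomials $z^J=\prod_{i\in J}z_i$.

\begin{lemma}\label{lem:gap}
There is a function $g:\{0,1\}^{\mathcal I}\to\mathbb Z$ such that:
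\begin{itemize}
\item[(a)] the coefficient of $z^{\mathcal I}$ in $g$ is a power of $p$, up to sign;
\item[(b)] for each $j$, every monomial $z^J$ that occurs in $g_j=g\cdot\mathbf 1[t_j\ne0]$ has $|J\cup\mathcal I_j|\le n-m^2$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Let $\mathcal Z$ consist of those $z$ whose restriction to each bundle is one of the $p$ strings $1^a0^{p-1-a}$. For $S\subseteq[k]$, let $\phi_S=\prod_{j\in S}(p\cdot\mathbf 1[t_j=0]-1)$. With $|z|=\sum_iz_i$, define
\[
g(z)=(-1)^{|z|}\,\mathbf 1[z\in\mathcal Z]\sum_{|S|\le m}\phi_S(z).
\]
We use two facts. First, the coefficient of $z^J$ in a function $f$ is, up to sign, the sum of $(-1)^{|z|}f(z)$ over all $z$ supported in $J$. Second, if a bundle has exactly one end in $S$, then $\phi_S$ sums to zero as that bundle runs through its $p$ strings with all other bits fixed. The reason is that only one factor changes, and its $t_j$ takes each residue once.

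For (a), these facts show that only $S=\varnothing$ contributes. Its contribution is $\pm|\mathcal Z|$.

For (b), when $t_j\ne0$ the terms of $S\not\ni j$ and $S\cup\{j\}$ cancel. Only sets with $|S|=m$ and $j\notin S$ remain. Such a set has $m^2$ bundles to $[k]\setminus(S\cup\{j\})$, and none of them affects $t_j$. If $|J\cup\mathcal I_j|>n-m^2$, one of these bundles lies entirely in $J$. Summing over it shows that $S$ contributes zero to the coefficient of $z^J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hlower}]
Let $G_p$ have vertex set $[k]\times\F_p^N$. The set $\{(1,y_1),\dots,(k,y_k)\}$ is a hyper-edge of color $c$ whenever $\sum_jy_j=e_c$. Over $\F_p$, storing $\langle y,A\rangle$ at $(j,y)$ serves every hyper-edge with one unit of memory per vertex. Let $G$ be the disjoint union of $3^N$ copies of $G_2$ and $2^N$ copies of $G_3$, all using the same files. Each type accounts for half of the vertices. Rewriting the files over $\F_2$ for one half and over $\F_3$ for the other gives $M^*(G)\le K$.

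Now take a linear code for $G_p$ over a field $\F$ of characteristic different from $p$. Let $\mu=\sum_j\Ex_yM_{(j,y)}$, which is $k$ times the average memory. We bound $\mu$ in three steps, for an integer $R\ge2$ chosen at the end.

\emph{Step 1: a random family of hyper-edges.} Choose $c\in[N]$ and vectors $r_{i,\ell}\in\F_p^N$, for $i\in\mathcal I$ and $\ell\in[R]$, independently and uniformly. For $a\in[R]^{\mathcal I}$, let $v_j(a)=(j,y_j(a))$, where
\[
y_j(a)=\mathbf 1[j=1]\,e_c+\sum_i\epsilon_{j,i}\,r_{i,a_i}.
\]
The vector $y_j(a)$ is uniform, and it depends on $a$ only through the entries in $\mathcal I_j$. The vertices $v_1(a),\dots,v_k(a)$ form a hyper-edge of color $c$. Let $\pi_c:(\F^F)^N\to\F^F$ extract file $c$. There are then matrices $D_{j,a}$ with
\begin{equation}\label{eq:dec}
\pi_c=\sum_jD_{j,a}\,h_{v_j(a)} .
\end{equation}

\emph{Step 2: sets that know little about $A_c$.} For $b\in[R]^{\mathcal I}$, put $z(a,b)=(\mathbf 1[a_i=b_i])_{i\in\mathcal I}$ and
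\[
\mathcal Y_b=\{v_j(a):\ t_j(z(a,b))=0\},
\]
where both $j$ and $a$ vary. Fix $b$. The family of vectors $r'_{i,\ell}=r_{i,\ell}-\mathbf 1[\ell=b_i]e_c$ is independent of $c$, and
\[
y_j(a)=t_j(z(a,b))\,e_c+\sum_i\epsilon_{j,i}\,r'_{i,a_i}.
\]
Thus $\mathcal Y_b$ is independent of $c$.

Let $U_b\subseteq(\F^F)^N$ be the common kernel of the maps $h_v$, $v\in\mathcal Y_b$. For each $j$, the vertices $v_j(a)$ are indexed by at most $R^{4m}$ restrictions of $a$. So the expected codimension of $U_b$ is at most $R^{4m}\mu F$. Also $\sum_{c'\in[N]}\dim\pi_{c'}(U_b)\ge\dim U_b$. By independence,
\begin{equation}\label{eq:secret}
\Ex\dim\pi_c(U_b)\ge F\big(1-R^{4m}\mu/N\big).
\end{equation}

\emph{Step 3: a rank comparison.} Consider the matrix $T_{ab}=g(z(a,b))$ over $\F$. The monomial $z^J$ contributes a tensor product with identity factors in $J$ and all-ones factors elsewhere. On the $n$-th tensor power of the sum-zero subspace of $\F^R$, only $J=\mathcal I$ survives. Its coefficient is nonzero in $\F$ by Lemma \ref{lem:gap}(a). We can therefore fix a set $\mathcal B$ of $(R-1)^n$ independent columns of $T$. This set does not depend on the random choices.

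Define a linear map $\Psi$ on $\bigoplus_{b\in\mathcal B}U_b$ by
\[
\Psi(\kappa)_a=\sum_{b\in\mathcal B}T_{ab}\,\pi_c(\kappa_b),\qquad a\in[R]^{\mathcal I}.
\]
Its rank is $\sum_{b\in\mathcal B}\dim\pi_c(U_b)$.

On the other hand, $h_{v_j(a)}(\kappa_b)=0$ whenever $t_j(z(a,b))=0$. Substitute \eqref{eq:dec} and write $g_j=\sum_Jg_{j,J}z^J$. Then
\[
\Psi(\kappa)_a=\sum_{j,J}g_{j,J}D_{j,a}\Big[\sum_{b\in\mathcal B}z(a,b)^Jh_{v_j(a)}(\kappa_b)\Big].
\]
The bracket is a vector of $M_{v_j(a)}F$ linear forms in $\kappa$. It depends on $a$ only through the entries in $J\cup\mathcal I_j$. By Lemma \ref{lem:gap}(b), there are at most $2^nR^{n-m^2}$ such brackets for each $j$. Hence the expected rank of $\Psi$ is at most $2^nR^{n-m^2}\mu F$.

Comparing with \eqref{eq:secret} and using $R-1\ge R/2$, we find
\[
1\le\mu\big(R^{4m}/N+4^nR^{-m^2}\big).
\]
Take $R=\lceil N^{1/(m^2+4m)}\rceil$. Each term in the parentheses is then at most $4^{k(k-1)}N^{-m/(m+4)}$. The average memory on $G_p$ is therefore at least $N^{m/(m+4)}/(2k\,4^{k(k-1)})$.

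Every field has characteristic different from $2$ or different from $3$. So this bound applies to at least half of $G$. The theorem follows from $4k\le4^k$ and $m/(m+4)=1-8/(k+7)$.
\end{IEEEproof}

\section{Conclusion and Future Work}

The linear program that solves the GDSP with one file approximates it within $\Theta(\sqrt N)$ on graphs with $N$ files, and no better. Two questions remain. First, the graph in Theorem \ref{thm:lower} is very large, and we do not know whether $M^*/\Mc$ can grow polynomially in $K$. Theorem \ref{thm:spectral} gives such growth only for linear codes in large characteristic. Second, for hyper-edges of size at most $k$, with $k\ge3$ fixed, the worst-case exponent of $M^*/\Mc$ lies between $1/2$ and $1-1/k$. Theorem \ref{thm:hlower} narrows this range for large $k$, but only when $M^*$ is replaced by $\Ml$.

\end{document}
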